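# Lower Bounds for Sample-Dependent and Random Tie-Breaking in Algorithmic Differentiation of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward mode algorithmic differentiation (AD) returns a Clarke gradient of the batch loss of a dense ReLU network with biases if each neuron uses one value for the derivative of $|\cdot|$ at $0$ on all samples. This paper determines by how much these values may differ.

For every batch of $J$ samples in $\mathbb R^N$ and every dense architecture with scalar output and square loss, there are labels and parameters at which deviations of order $\sqrt N J^{-1/2-1/(2N)}$ produce a vector outside the Clarke subdifferential. Independent random deviations $\pm r$ do so with high probability once $r\gg\sqrt N J^{-1/(2N)}$. For fixed $N$ and one hidden layer, both exponents are optimal, as well-separated data show. The underlying guarantees hold at any depth wherever the inputs of each neuron are separated. For one hidden layer and data in general position, the batch size at which random signs can start to fail lies between $(2-o(1))N$ and $(3+o(1))N$ if the width is polynomial in $N$.

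## 1 Introduction

Many methods of non-smooth optimization rely on an oracle for generalized gradients in the sense of Clarke [Cla90]. In practice this oracle is backward mode AD [GW08]. Whenever an absolute value is evaluated at zero, the tool substitutes a number from $[-1,1]$ for the missing derivative. This number is called a *slope* below. The output is correct almost everywhere [BP21], but at kinks it need not be a Clarke gradient [KL18].

More is known for networks with biases. Lee, Park and Aiken [LPA23] proved correctness for a single sample and one-sided derivatives. Park, Chun and Lee [PCL24] covered batches and shared biases under conditions on the slopes, and showed that correctness can fail otherwise. Baumgärtner and Bethke [BB24] proved that all slopes are correct under the linear independence kink qualification of [GW16], which holds for a single sample. For batches, their theorem asks for a deterministic and agnostic tool, so that each neuron has the same slope on all samples. At the other extreme, Tian and So [TS23] characterized, for one hidden layer, the points at which *all* choices of slopes are correct.

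The purpose of this paper is to quantify the range between these extremes. Suppose that the slopes deviate by at most $r$ from a common value in $(-1,1)$. For fixed input dimension $N$ there are two thresholds,
$$
r\asymp J^{-\frac12-\frac1{2N}}\quad\text{for arbitrary deviations},\qquad r\asymp J^{-\frac1{2N}}\quad\text{for independent centered ones}.
$$
Above them, AD can fail on every data set (Theorem 6). Below them, it is correct for one hidden layer on suitable data, with high probability in the random case (Corollary 9). The first threshold is also determined for all $N\le J$ up to a logarithmic factor. The positive results extend to deep networks under a separation assumption (Theorem 8).

The proofs connect AD with the discrepancy of half-spaces. The two geometric estimates, Lemmas 5 and 7, are versions of theorems of Matoušek [Mat95] and Alexander [Ale90]. They are proved here to make the dependence on $N$ explicit. The contribution lies in the thresholds for AD and in a variance comparison that treats random slopes in all layers at once.

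Section 2 relates slopes to half-spaces. Section 3 contains the lower bounds and Section 4 the matching guarantees. Section 5 treats random signs when the batch size is proportional to the dimension.

## 2 Batch Gradients and Half-Space Patterns

Consider a dense network with input dimension $N_0=N$, hidden layers of widths $N_1,\dots,N_T$, and an affine output layer. All weights and biases are trainable and form the vector $x\in\mathbb R^n$. For samples $U=(u^{[1]},\dots,u^{[J]})$, labels $v^{[j]}$ and a continuously differentiable loss, the objective is
$$
\varphi(x)=\frac1J\sum_{j=1}^J\operatorname{loss}\big(\operatorname{net}(u^{[j]};x),v^{[j]}\big).
$$
On sample $j$, the hidden neuron $k$ receives the output $u_k^{[j]}$ of the previous layer. It forms $z_k^{[j]}=\langle w_k,u_k^{[j]}\rangle+b_k$ and returns $\frac12(z_k^{[j]}+|z_k^{[j]}|)$.

Fix $\mathring x\in\mathbb R^n$. The *limiting gradients* are the limits of gradients at points of differentiability tending to $\mathring x$. Their convex hull is the Clarke subdifferential $\partial_C\varphi(\mathring x)$. This hull is unchanged if any null set of points is disregarded [Cla90, Theorem 2.5.1].

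At $\mathring x$, let $\alpha_k=\{j\mid z_k^{[j]}=0\}$ be the active samples of neuron $k$, and let $U_k=(u_k^{[j]})_{j\in\alpha_k}$ be their inputs. A choice of slopes is a family $\xi=(\xi_k)_k$ with $\xi_k\in[-1,1]^{\alpha_k}$. Replace each active $|z_k^{[j]}|$ by $\xi_k^{[j]}z_k^{[j]}$, and each other absolute value by its linear branch at $\mathring x$. This gives a $C^1$ function $\varphi_\xi$, and AD returns
$$
g(\xi):=\nabla\varphi_\xi(\mathring x).
$$

The values of the forward pass at $\mathring x$ do not depend on $\xi$, and each product in the chain rule contains at most one slope per layer. Hence $g$ is *layerwise affine*: it is affine in the slopes of any one layer when the others are fixed. In particular,
$$
\mathbb E\,g(\xi)=g(\mathbb E\,\xi)\quad\text{if the slopes of different layers are independent.}\tag{1}
$$

**Definition 1 (patterns).** For a finite family $U=(u^{[j]})_j$ of points, $S(U)$ is the set of vectors $(\operatorname{sign}\ell(u^{[j]}))_j$, where $\ell$ is an affine function that vanishes at none of the points. These vectors are called *patterns*.

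The set $S(U)$ is symmetric and contains $\mathbf 1=(1,\dots,1)$. Its convex hull is, up to normalization, the unit ball of Barron's variation with respect to half-spaces [Bar92]. The next lemma follows the perturbation and averaging argument of [BB24], but moves the weights as well as the biases. The constant patterns recover their result for batches.

**Lemma 2.** *If $\sigma_k\in S(U_k)$ for all $k$, then $g(\sigma)$ is a limiting gradient. If $\xi_k\in\operatorname{conv}S(U_k)$ for all $k$, then $g(\xi)\in\partial_C\varphi(\mathring x)$.*

*Proof.* Choose affine functions $\ell_k$ with $\sigma_k^{[j]}\ell_k(u_k^{[j]})\ge1$ for $j\in\alpha_k$. For $M\ge1$, let $d\in\mathbb R^n$ move the weights and bias of each neuron $k$ in layer $t$ by the coefficients of $M^t\ell_k$. The one-sided derivatives along $d$ satisfy
$$
\dot z_k^{[j]}=M^t\ell_k(u_k^{[j]})+\langle w_k,\dot u_k^{[j]}\rangle .
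$$
By induction on $t$, the last term is $O(M^{t-1})$. For large $M$, it follows that $\operatorname{sign}\dot z_k^{[j]}=\sigma_k^{[j]}$ for all $j\in\alpha_k$. Thus, for small $\eta>0$, the functions $\varphi$ and $\varphi_\sigma$ agree near $\mathring x+\eta d$. Letting $\eta\to0$ proves the first claim.

For the second claim, take independent random patterns $\sigma_k$ with $\mathbb E\,\sigma_k=\xi_k$ and apply (1). ∎

For a converse, suppose that the output is scalar and $\operatorname{loss}(y,v)=\frac12(y-v)^2$. The *test point* $\mathring x$ of the architecture is defined as follows.

- The weights along the path from the first neuron of layer 1, through the first neuron of every later layer, to the output equal $1$. All other weights vanish.
- The first neuron of layer 1 has bias $0$, and all other hidden neurons have bias $1$.
- The output bias is $1-T$, so that the output vanishes on all samples.

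Only the first neuron has active samples, and all samples are active for it. A choice of slopes is therefore a vector $\xi\in[-1,1]^J$.

**Lemma 3.** *Let $v^{[j]}=-c_j$ with $c\in\mathbb R^J$, and put $A\xi:=\sum_jc_j\xi_j(u^{[j]},1)\in\mathbb R^{N+1}$. At the test point, the component of $g(\xi)$ belonging to the weights and bias of the first neuron is $\frac1{2J}A(\mathbf 1+\xi)$. The same component of every Clarke gradient lies in*
$$
\tfrac1{2J}A\big(\mathbf 1+\operatorname{conv}S(U)\big).
$$

*Proof.* Near $\mathring x$ all other pre-activations are positive. Disregard the null set on which the first neuron has a vanishing pre-activation. At every remaining point its signs form a pattern $\sigma\in S(U)$, and the component in question of $\nabla\varphi(x)$ is
$$
\frac1J\sum_j\big(\operatorname{net}(u^{[j]};x)+c_j\big)\,\pi(x)\,\frac{1+\sigma_j}2\,(u^{[j]},1).
$$
Here $\pi(x)$ is the derivative of the network output with respect to the output of the first neuron. As $x\to\mathring x$, one has $\pi(x)\to1$ and $\operatorname{net}(u^{[j]};x)\to0$. Taking limits and convex combinations proves the second claim. AD evaluates the same expression at $\mathring x$ with $\xi$ in place of $\sigma$. ∎

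The *tolerance* $\tau(U)$ of a data set is the largest $r\in[0,1]$ such that all slopes in $[-r,r]$ yield Clarke gradients, for every network with one hidden layer, every loss, all labels and all parameters.

**Corollary 4.** *At the test point, $g(\xi)$ is a Clarke gradient for all labels if and only if $\xi\in\operatorname{conv}S(U)$. Moreover,*
$$
\tau(U)=\min_{\|c\|_1=1}\ \max_{\sigma\in S(U)}\langle c,\sigma\rangle .
$$

*Proof.* Sufficiency is Lemma 2. If $\xi\notin\operatorname{conv}S(U)$, some $c$ satisfies $\langle c,\xi\rangle>\max_\sigma\langle c,\sigma\rangle$. Since $\langle c,\xi\rangle$ is the last entry of $A\xi$, Lemma 3 gives necessity.

Patterns restrict to patterns on subfamilies. Consequently $\tau(U)\ge r$ holds exactly if $[-r,r]^J\subseteq\operatorname{conv}S(U)$. Comparing support functions gives the formula. ∎

Two examples explain the assumptions made in Section 4. First, suppose that all samples but one use the slope $-1$, which corresponds to $\operatorname{relu}'(0)=0$, and that the remaining sample lies in their convex hull. Every pattern that is negative on the others is negative on this sample too. By Corollary 4, its slope must also be $-1$. The values $\pm1$ thus tolerate no deviation in general.

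Second, let $T\ge2$, give the first layer zero weights and biases $-1$, and use the test point for the remaining layers. The second layer then receives the same input for all samples, so only constant slopes are correct for all labels. A guarantee for deep networks must therefore involve the inputs of the individual neurons.

## 3 Lower Bounds for Every Data Set

By Lemma 3, labels that are nearly orthogonal to all patterns make the Clarke subdifferential thin in the direction of the bias. Such labels are obtained by the chaining argument of [Mat95] from the following two results.

* **Packing** [Hau95]. Let $V\subseteq\{-1,1\}^J$ have VC dimension at most $N$, and let $0<\varepsilon\le1$. A subset of $V$ with pairwise Hamming distances at least $\varepsilon J$ has at most $e(N+1)(2e/\varepsilon)^N\le(32/\varepsilon)^N$ elements.
* **Partial coloring** [LM15]. Let finitely many $a_i\in\mathbb R^J$ and $\theta_i\ge0$ satisfy $\sum_i e^{-\theta_i^2/16}\le J/16$. Then some $c\in[-1,1]^J$ satisfies $|\langle c,a_i\rangle|\le\theta_i\|a_i\|_2$ for all $i$, and $|c_j|\ge\frac12$ for at least $J/2$ indices.

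**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. For every family $U$ of $J$ points in $\mathbb R^N$, there is $c\in[-1,1]^J$ with $|c_j|\ge\frac12$ for at least $J/2$ indices and*
$$
\max_{\sigma\in S(U)}|\langle c,\sigma\rangle|\le D:=C\sqrt N\,J^{\frac12-\frac1{2N}}.
$$

*Proof.* Let $V$ consist of the patterns of affine functions in which the last coordinate has coefficient $1$. These functions form a translate of an $N$-dimensional vector space, so $V$ has VC dimension at most $N$. Perturbing and rescaling an affine function shows that $S(U)=V\cup(-V)$.

For $i\ge0$, let $V_i\subseteq V$ be a maximal subset with pairwise Hamming distances at least $2^{-i}J$. Then $|V_i|\le2^{(i+5)N}$, and $V_{i_1}=V$ for $i_1=\lceil\log_2J\rceil$. For $i<0$ put $V_i=\{0\}$. Every $\sigma\in V_i$ has a parent $\sigma'\in V_{i-1}$ with
$$
\|\sigma-\sigma'\|_2\le2\sqrt{2^{1-i}J}.
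$$
Let $i_0=\lfloor N^{-1}\log_2(J/32)\rfloor-5$. For every $l\ge0$, the set $V_{i_0+l}$ has at most $2^{lN}J/32$ non-zero elements.

Apply the partial coloring result to the following vectors:

- the non-zero elements of $V_{i_0}$, with threshold $0$;
- for $1\le l\le i_1-i_0$, the differences $\sigma-\sigma'$ with $0\ne\sigma\in V_{i_0+l}$, with threshold $\sqrt{32lN}$.

Its hypothesis holds because
$$
\frac J{32}\Big(1+\sum_{l\ge1}2^{lN}e^{-2lN}\Big)\le\frac J{16}.
$$
Following the parents of $\sigma\in V$ down to $V_{i_0}$ gives
$$
|\langle c,\sigma\rangle|\le16\sqrt{NJ2^{-i_0}}\,\sum_{l\ge1}\sqrt{l2^{-l}}.
$$
The series converges, and $2^{-i_0}\le2^{11}J^{-1/N}$. ∎

**Theorem 6.** *For every batch of $J$ samples in $\mathbb R^N$ there are labels in $[-1,1]$ such that the following holds at the test point of every architecture with scalar output and square loss. Let $r>0$ and $|\zeta|+r\le1$.*

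*(a) There are slopes $\xi_j\in\{\zeta-r,\zeta+r\}$ with*
$$
\operatorname{dist}\big(g(\xi),\partial_C\varphi(\mathring x)\big)\ge\frac r8-C\sqrt N\,J^{-\frac12-\frac1{2N}}.
$$

*(b) If the $\xi_j$ are independent and uniform on $\{\zeta-r,\zeta+r\}$, then*
$$
\mathbb P\big(g(\xi)\in\partial_C\varphi(\mathring x)\big)\le\frac{9C\sqrt N\,J^{-\frac1{2N}}}r .
$$

*Proof.* Take $c$ from Lemma 5, put $v^{[j]}=-c_j$, and write $\xi=\zeta\mathbf 1+r\varepsilon$ with $\varepsilon\in\{-1,1\}^J$. Since $\mathbf 1$ is a pattern, $|\langle c,\zeta\mathbf 1\rangle|\le D$. Comparing bias components in Lemma 3 yields
$$
\operatorname{dist}\big(g(\xi),\partial_C\varphi(\mathring x)\big)\ge\frac{r|\langle c,\varepsilon\rangle|-2D}{2J}.\tag{2}
$$
For (a), choose $\varepsilon$ with $\langle c,\varepsilon\rangle=\|c\|_1\ge J/4$.

For (b), the Littlewood–Offord inequality of Erdős [Erd45] is used. It states that a sum of $m$ numbers of modulus at least $\frac12$ with independent fair signs lies in a given open interval of length $1$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. After conditioning on the signs of the smaller entries of $c$, it applies with $m\ge J/2$.

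By (2), a Clarke gradient requires $|\langle c,\varepsilon\rangle|\le2D/r$. This range is covered by at most $4D/r+2\le6D/r$ such intervals. Its probability is therefore at most $6\sqrt2\,D/(r\sqrt J)$. ∎

The labels in (b) are fixed before the slopes are drawn. In particular, in fixed dimension, breaking ties by independent fair signs fails with probability tending to one as $J\to\infty$, whatever the samples are.

## 4 Matching Guarantees for Separated Inputs

For $0<\delta\le1$, a family of points is called *$\delta$-separated* if it lies in a ball of some radius $R>0$ and any two of its members have distance at least $\delta R$. The next lemma is a weighted form of Alexander's bound [Ale90]. The estimate for distance matrices in its proof is of the kind given in [NW91, Bal92].

**Lemma 7.** *Let $U$ be a $\delta$-separated family of $J$ points in $\mathbb R^N$. There is a random pattern $\sigma\in S(U)$ with $\mathbb E\,\sigma=0$ and*
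$$
\mathbb E\langle c,\sigma\rangle^2\ge\frac\delta{64N}\|c\|_2^2\qquad\text{for all }c\in\mathbb R^J.
$$
*Consequently, $\operatorname{conv}S(U)$ contains the Euclidean ball of radius $\sqrt{\delta/(64N)}$ about the origin.*

*Proof.* After translating and scaling, $U$ lies in the unit ball. Add a point $u^{[0]}$ of norm $2$ with weight $c_0=-\sum_{j\ge1}c_j$. All distances $d_{ij}=\|u^{[i]}-u^{[j]}\|_2$ with $i\ne j$ are then at least $\delta$.

Let $a$ be uniform on the unit sphere, let $t$ be independent and uniform on $[-2,2]$, and put $\sigma_j=\operatorname{sign}(\langle a,u^{[j]}\rangle-t)$. By symmetry, $\mathbb E\,\sigma_j=0$. Moreover,
$$
\mathbb E\,\sigma_i\sigma_j=1-\tfrac\mu2d_{ij},\qquad \mu:=\mathbb E|a_1|\ge\sqrt{2/(\pi N)}.
$$
The bound on $\mu$ follows by writing a standard Gaussian vector as the product of its norm and $a$.

The weights sum to zero, and $d=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sd^2})s^{-3/2}\,\mathrm ds$ for $d\ge0$. Hence
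$$
\mathbb E\Big(\sum_{j=0}^Jc_j\sigma_j\Big)^2=\frac\mu{4\sqrt\pi}\int_0^\infty\sum_{i,j=0}^Jc_ic_je^{-sd_{ij}^2}\,s^{-3/2}\,\mathrm ds.\tag{3}
$$
The Gaussian matrix $(e^{-sd_{ij}^2})$ is positive semidefinite for every $s$. By comparison of volumes, at most $(2l+3)^N$ of the points have a distance in $[l\delta,(l+1)\delta)$ from a given one. For $s\ge4N/\delta^2$, each off-diagonal row sum is thus at most
$$
\sum_{l\ge1}\big((2l+3)e^{-4l^2}\big)^N<\tfrac1{10},
$$
and all eigenvalues are at least $\frac9{10}$. The integral of $s^{-3/2}$ over this range is $\delta/\sqrt N$. Therefore (3) is at least $\delta\|c\|_2^2/(10N)$.

It remains to remove the extra point. With probability $\frac12$ one has $|t|>1$, in which case $\sigma_1=\dots=\sigma_J$. Thus $c_0^2\le2\,\mathbb E\langle c,\sigma\rangle^2$, where the inner product runs over $j\ge1$. The left side of (3) is then at most
$$
2\,\mathbb E\langle c,\sigma\rangle^2+2c_0^2\le6\,\mathbb E\langle c,\sigma\rangle^2,
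$$
which proves the inequality. Since $S(U)$ is symmetric, its support function at $c$ is at least $(\mathbb E\langle c,\sigma\rangle^2)^{1/2}$. This gives the last claim. ∎

Random slopes near the second threshold are too large to be covered by this ball. They are treated by comparing the covariance of the resulting gradient with that produced by random patterns.

**Theorem 8.** *Consider a network of any depth $T$ with $n$ parameters, any loss and any labels. Assume that at $\mathring x$ every family $U_k$ is $\delta$-separated. Let $\zeta\in(-1,1)$ and put*
$$
\gamma=1-|\zeta|,\qquad\lambda=\frac{\delta}{64\max(N_0,\dots,N_{T-1})}.
$$

*(a) If all slopes satisfy $|\xi_k^{[j]}-\zeta|\le\gamma\sqrt{\lambda/J}$, then $g(\xi)\in\partial_C\varphi(\mathring x)$.*

*(b) If the slopes are independent with mean $\zeta$ and variance at most $r^2$, then*
$$
\mathbb P\big(g(\xi)\notin\partial_C\varphi(\mathring x)\big)\le n\Big(\frac2\gamma\Big)^T\frac{r^2}{\gamma\lambda}.
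$$

*Proof.* For (a), write
$$
\xi_k=|\zeta|\operatorname{sign}(\zeta)\mathbf 1+\gamma\,\frac{\xi_k-\zeta\mathbf 1}\gamma .
$$
The fraction has norm at most $\sqrt\lambda$. By Lemma 7, $\xi_k\in\operatorname{conv}S(U_k)$, and Lemma 2 applies.

For (b), put $q=r^2/(\gamma\lambda)$ and $\Lambda=(2/\gamma)^T$. The claim is trivial unless $q\le1$. Define
$$
G(\xi)=g(\xi)-g(\zeta\mathbf 1),\qquad K=\operatorname{conv}\{G(\sigma)\mid\sigma_k\in S(U_k)\text{ for all }k\}.
$$
By Lemma 2, it suffices to bound the probability that $G(\xi)\notin K$.

Choose patterns $\hat\sigma_k$ independently. With probability $\gamma$ use the random pattern of Lemma 7, and otherwise use $\operatorname{sign}(\zeta)\mathbf 1$. Then $\hat\sigma_k$ has mean $\zeta\mathbf 1$ and covariance at least $\gamma\lambda I$. The covariance matrix $\Gamma_t$ of all entries of $\hat\sigma$ in layer $t$ is block diagonal, so $\Gamma_t\succeq\gamma\lambda I$. Let
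$$
Q=\mathbb E\,G(\hat\sigma)G(\hat\sigma)^\top .
$$

The first step compares $G(\xi)$ with $G(\hat\sigma)$. Fix $y\in\mathbb R^n$, and let $\xi^{(t)}$ collect the slopes of layer $t$. Since $g$ is layerwise affine, there are tensors $p_B$ with
$$
\langle y,G(\xi)\rangle=\sum_{\emptyset\ne B\subseteq\{1,\dots,T\}}\Big\langle p_B,\bigotimes_{t\in B}(\xi^{(t)}-\zeta\mathbf 1)\Big\rangle .
$$
For both $\xi$ and $\hat\sigma$, the layers are independent with mean $\zeta\mathbf 1$. The terms of this sum are therefore centered and uncorrelated. It follows that
$$
y^\top Qy=\sum_B\Big\langle p_B,\Big(\bigotimes_{t\in B}\Gamma_t\Big)p_B\Big\rangle\ge\sum_B(\gamma\lambda)^{|B|}\|p_B\|_2^2,
$$
and, using $q\le1$,
$$
\mathbb E\langle y,G(\xi)\rangle^2\le\sum_Br^{2|B|}\|p_B\|_2^2\le q\,y^\top Qy.\tag{4}
$$

The second step finds an ellipsoid in $K$. For any choice of patterns $\sigma$ and any layer $t$,
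$$
\zeta\mathbf 1=\tfrac\gamma2\sigma^{(t)}+\tfrac\gamma2(-\sigma^{(t)})+|\zeta|\operatorname{sign}(\zeta)\mathbf 1 .
$$
By (1), $0=G(\zeta\mathbf 1)$ is a convex combination of points of $K$ in which $G(\sigma)$ has weight at least $1/\Lambda$. With $h=\max_{w\in K}\langle y,w\rangle\ge0$, this implies $\langle y,G(\sigma)\rangle\ge-\Lambda h$.

The centered variable $X=\langle y,G(\hat\sigma)\rangle$ thus takes values in $[-\Lambda h,h]$. From $\mathbb E(h-X)(X+\Lambda h)\ge0$ one obtains $y^\top Qy=\mathbb EX^2\le\Lambda h^2$. Since $y$ was arbitrary,
$$
K\supseteq\{Q^{1/2}w\mid\|w\|_2^2\le1/\Lambda\}.\tag{5}
$$

By (4), $G(\xi)$ lies almost surely in the range of $Q$, and
$$
\mathbb E\big\|(Q^{1/2})^\dagger G(\xi)\big\|_2^2\le q\operatorname{rank}Q\le qn .
$$
Markov's inequality and (5) give $\mathbb P(G(\xi)\notin K)\le\Lambda qn$. ∎

**Corollary 9.** *Let $J\ge\max(N,2)$ and $d=\min(N,\lceil\log_2J\rceil)$.*

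*(a) The largest tolerance of $J$ samples in $\mathbb R^N$ satisfies*
$$
\frac1{32d}\,\sqrt N\,J^{-\frac12-\frac1{2N}}\ \le\ \max_U\tau(U)\ \le\ 4C\,\sqrt N\,J^{-\frac12-\frac1{2N}}.
$$

*(b) There are $J$ samples in $\mathbb R^N$ with the following property. For every network with one hidden layer, every loss, all labels and every $\mathring x$, independent slopes with mean $\zeta\in(-1,1)$ and variance at most $r^2$ fail to give a Clarke gradient with probability at most*
$$
\frac{128\,nN}{(1-|\zeta|)^2}\;r^2J^{1/N}.
$$

*Proof.* A maximal subset of the unit ball of $\mathbb R^N$ with mutual distances at least $\delta$ has at least $\delta^{-N}$ points, because the balls of radius $\delta$ about them cover the unit ball. Hence there is a $J^{-1/N}$-separated family of $J$ points. Its subfamilies are separated as well, so (b) follows from Theorem 8.

The upper bound in (a) follows from Corollary 4 and Lemma 5, since $\|c\|_1\ge J/4$.

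For the lower bound, put
$$
m=\Big\lfloor\frac{N+1}{d+1}\Big\rfloor\ge\frac N{4d},\qquad J'=\Big\lceil\frac Jm\Big\rceil\le\frac{2J}m .
$$
Take a $\delta$-separated family $U'$ of $J'$ points in $\mathbb R^d$ with $\delta=J^{-1/d}\ge\frac12J^{-1/N}$. Choose $m$ disjoint groups of $d+1$ vertices of a simplex in $\mathbb R^N$, and place an affine copy of $U'$ in the flat spanned by each group.

An affine function on $\mathbb R^N$ can be prescribed independently on these flats. The pattern set of the union is therefore $S(U')^m$. By Lemma 7, its convex hull contains the cube $[-r,r]^{mJ'}$ with
$$
r^2=\frac\delta{64dJ'}\ge\frac{NJ^{-1/N}}{1024\,d^2J}.
$$
Discard surplus points and apply Corollary 4. ∎

For fixed $N$, and in the random case a fixed network with one hidden layer, neither exponent in Theorem 6 can therefore be improved. For $\log_2J\le N\le J$, the best possible tolerance is $\sqrt{N/J}$ up to a factor $O(\log J)$.

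## 5 Random Signs in High Dimension

Theorem 6(b) applies to all data, but it needs very large batches when $N$ is large. For particular data, random signs fail much earlier. This remains so in *general position*, meaning that any at most $N+1$ of the samples are affinely independent.

**Theorem 10.** *Let all slopes be independent and uniform on $\{-1,1\}$, and let $1\le m\le N+1$ be an integer.*

*(a) Let $J\le2N-m$ samples be in general position. For a network with one hidden layer, any loss, any labels and any $\mathring x$, the vector $g(\xi)$ is a limiting gradient with probability at least $1-N_1e^{-m^2/(4N)}$.*

*(b) There are $J=3(N+1)+m$ samples in general position and labels in $[-1,1]$ such that, at the test point of every architecture with scalar output and square loss,*
$$
\mathbb P\big(g(\xi)\in\partial_C\varphi(\mathring x)\big)\le e^{-m^2/(72(N+1))}.
$$

*Proof.* By Cover's theorem [Cov65], $J$ points in general position have $2\sum_{i=0}^N\binom{J-1}i$ patterns. A uniform sign vector thus fails to be a pattern with the probability that $J-1$ fair coins show more than $N$ heads. For $J\le2N-m$, Hoeffding's inequality bounds this by $e^{-m^2/(4N)}$. The same holds for subfamilies. A union bound over the neurons and Lemma 2 prove (a).

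For (b), take samples $u^{[j]}=(t_j,t_j^2,\dots,t_j^N)$ with $t_1<\dots<t_J$. They are in general position. Affine functions of the samples are polynomials of degree at most $N$ in $t_j$, so every pattern has at most $N$ sign changes.

Arrange the $t_j$ in $N+1$ clusters, the $i$-th within distance $\eta$ of the integer $i\in\{0,\dots,N\}$. Let $m$ clusters have four points and the others three. On these, set $c$ equal to $(\frac12,-1,1,-\frac12)$ and $(\frac12,-1,\frac12)$, respectively, and let $v^{[j]}=-c_j$.

For $\sigma\in\{-1,1\}^J$, let $Y_i(\sigma)$ be the sum of $c_j\sigma_j$ over cluster $i$. This is an alternating sum of the numbers $\frac12(\sigma_j-\sigma_{j+1})$ within the cluster. Hence $|Y_i(\sigma)|$ is at most the number of sign changes there, and
$$
\|Y(\sigma)\|_1\le N\qquad\text{for all }\sigma\in S(U).\tag{6}
$$

Let $p_0,\dots,p_N$ be the Lagrange polynomials for the nodes $0,\dots,N$. The vector
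$$
\tilde Y(\sigma)=\Big(\sum_jc_j\sigma_jp_i(t_j)\Big)_{i=0}^N
$$
is a linear function of $A\sigma$, and it tends to $Y(\sigma)$ as $\eta\to0$. Fix $\eta$ so small that $\|\tilde Y(\sigma)-Y(\sigma)\|_1\le\frac12$ for all sign vectors. If $g(\xi)$ is a Clarke gradient, then Lemma 3 and (6) give $\|\tilde Y(\xi)\|_1\le N+\frac12$, and so $\|Y(\xi)\|_1\le N+1$.

On the other hand, the variables $|Y_i(\xi)|\in[0,3]$ are independent. Their mean is $1$ for a cluster of three points and $\frac54$ for a cluster of four. Thus $\mathbb E\|Y(\xi)\|_1=N+1+m/4$, and Hoeffding's inequality yields
$$
\mathbb P\big(\|Y(\xi)\|_1\le N+1\big)\le\exp\Big(-\frac{2(m/4)^2}{9(N+1)}\Big).\qquad∎
$$

## 6 Concluding remarks and further research

The batch theorem of [BB24] does not survive any fixed amount of disagreement between the samples as the batch grows, whether the disagreement is deterministic or independently random. Theorem 6 bounds the admissible amount for every data set, and Corollary 9 shows that its exponents are optimal for one hidden layer in fixed dimension.

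The lower bounds use a parameter point at which one neuron is at its kink on the whole batch. They limit guarantees that are to hold at all parameters, and do not say how often training meets such points. They also concern the individual output of AD. By (1) and Lemma 2, independent slopes with a common mean still give a Clarke gradient in expectation.

It remains open whether the factor $d$ in Corollary 9(a) can be removed, and where between $2N$ and $3N$ the transition of Theorem 10 occurs.

## References

[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10 (1990).

[Bal92] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68 (1992).

[Bar92] A. R. Barron. Neural net approximation. *Proc. 7th Yale Workshop on Adaptive and Learning Systems* (1992).

[BB24] L. Baumgärtner and F. Bethke. Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning. arXiv:2407.09639 (2024).

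[BP21] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188 (2021).

[Cla90] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[Cov65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14 (1965).

[Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51 (1945).

[GW08] A. Griewank and A. Walther. *Evaluating Derivatives*. 2nd ed. SIAM, 2008.

[GW16] A. Griewank and A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. *Optim. Methods Softw.* 31 (2016).

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).

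[KL18] S. M. Kakade and J. D. Lee. Provably correct automatic subdifferentiation for qualified programs. *NeurIPS* (2018).

[LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015).

[LPA23] W. Lee, S. Park and A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. *ICML* (2023).

[Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13 (1995).

[NW91] F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64 (1991).

[PCL24] S. Park, S. Chun and W. Lee. What does automatic differentiation compute for neural networks? *ICLR* (2024).

[TS23] L. Tian and A. M.-C. So. Testing stationarity concepts for ReLU networks: hardness, regularity, and robust algorithms. arXiv:2302.12261 (2023).
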